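# The independent dominating set polytope: when cliques and neighborhoods suffice for all induced subgraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Farber proved that the clique, neighborhood and trivial inequalities describe the independent dominating set polytope of a strongly chordal graph. We determine all graphs for which these inequalities describe the polytope of every induced subgraph. They are the chordal graphs with no induced odd spiked sun, that is, no odd sun with a pendant edge at each tip. For these graphs the system is also totally dual integral. Both results are proved for the more general problem in which only a prescribed set of nodes has to be dominated. We show that recognizing the class is co-NP-complete. Nevertheless, we give a polynomial time algorithm which, for any node-weighted graph, returns either a minimum weight independent dominating set or a forbidden induced subgraph.

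## 1. Introduction

Let $G=(V,E)$ be a graph. A node set is *independent* if its nodes are pairwise nonadjacent, and *dominating* if it meets the closed neighborhood $N[v]$ of every node $v$. The sets with both properties are the maximal independent sets. For weights $c\in\mathbb Z^V$ of arbitrary sign, the *minimum weight independent dominating set problem* (MWIDSP) asks for such a set $S$ minimizing $c(S)=\sum_{v\in S}c(v)$.

The MWIDSP is NP-hard in chordal graphs [4], and even in narrow subclasses of them [18], although the cardinality version is polynomial there [10]. It is polynomial in strongly chordal graphs [12], for a polyhedral reason. Let $x^S$ denote the incidence vector of $S$, and let

$$P_{ID}(G)=\operatorname{conv}\{x^S : S \text{ is an independent dominating set of } G\}.$$

Every point of this polytope satisfies the *clique*, *neighborhood* and *trivial inequalities*

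$$x(K)\le 1\qquad\text{for all cliques } K, \tag{1}$$

$$x(N[w])\ge 1\qquad\text{for all } w\in V, \tag{2}$$

$$x(v)\ge 0\qquad\text{for all } v\in V. \tag{3}$$

Farber [12] showed that they describe $P_{ID}(G)$ when $G$ is strongly chordal. Mahjoub and Mailfert [19] observed that no description was known for any other class. They gave one for cycles, where further inequalities are needed, and extended it by adding twins. This leaves the question of how far Farber's description reaches. For the independent set polytope, the corresponding question is answered by the perfect graphs [6,17].

In this paper we answer it in its hereditary form. We prove that (1)–(3) describe the polytope of every induced subgraph of $G$ if and only if $G$ is chordal and has no induced odd spiked sun. We also prove that the system is then totally dual integral, which gives a min–max theorem for the MWIDSP. Some hereditary requirement is needed to obtain a characterization of this kind. Indeed, if we add to any perfect graph a new node joined to each maximal clique, the system (1)–(3) of the resulting graph is integral.

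The class contains the strongly chordal graphs and the split graphs, and more generally the chordal graphs with no induced odd sun or no induced path on six nodes. Its recognition turns out to be co-NP-complete. This is no obstacle to optimization, since a fractional extreme point can be converted in polynomial time into a forbidden subgraph.

Related work on the dominating set polytope includes [2], which treats cycles and cacti, and the theorem of Brouwer, Duchet and Schrijver [3] that the matrix of (2) is balanced exactly for the chordal graphs with no induced odd sun. Our theorem does not reduce to balancedness. For the sun on six nodes, (1)–(3) is integral although (2)–(3) is not. Independent dominating sets are also the kernels of symmetric digraphs. Chen, Chen and Zang [5] characterized hereditary integrality of the kernel system with edge inequalities in place of (1). Xiao [23] did so with clique inequalities, for clique-acyclic orientations of line multigraphs. Our result settles the same question for symmetric digraphs.

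The counting step in Section 3 is adapted from the proof of Lehman's theorem on minimally nonideal matrices [16,21], and goes back to de Bruijn and Erdős [8]. Sebő [20] extended Lehman's theorem to mixed packing and covering systems. Those results assume minimality with respect to minors, whereas we may only delete a node together with its neighborhood inequality. Deleting the inequality alone can destroy integrality, and this is the main difficulty in both parts of the proof.

Section 2 states the characterization and establishes some structural properties. Section 3 proves integrality, and Section 4 proves total dual integrality. Section 5 deals with optimization and recognition.

We close this section with notation and three known results. Graphs are finite and simple. For a node set $C$, $N(C)$ is the set of nodes outside $C$ with a neighbor in $C$. A *hole* is a chordless cycle of length at least four, and a graph is *chordal* if it has no hole. A node $v$ is *simplicial* if $N[v]$ is a clique. The empty set counts as a clique, and $e_v$ denotes a unit vector.

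A *cycle matrix* of order $k\ge3$ is a square 0–1 matrix which, up to permutations, has the ones of column $i$ in rows $i$ and $i+1$ (modulo $k$). A 0–1 matrix is *balanced* if it has no cycle submatrix of odd order. A linear system is *totally dual integral* (TDI) if the dual program has an integral optimal solution for every integral objective with a finite optimum.

**Theorem A** ([6,17]). *Inequalities (1) and (3) describe the convex hull of the independent sets of $G$ if and only if $G$ is perfect.*

**Theorem B** ([1,13]). *If $A$ is balanced, then all extreme points of $\{x\ge0: Ax=\mathbf 1\}$ are integral.*

**Theorem C** ([9]). *A polytope defined by a TDI system with integral right hand side is integral.*

## 2. The polytope $P_{ID}(G,D)$

### 2.1. Description

A *sun* of order $k\ge 3$ consists of a cycle $w_1,\dots,w_k$ of *inner nodes*, which may have chords, and of *tips* $a_1,\dots,a_k$. The tip $a_i$ is adjacent to $w_i$ and $w_{i+1}$ and to no other node of the sun (indices are modulo $k$). A *spiked sun* is obtained by adding nodes $b_1,\dots,b_k$, the *spikes*, where $b_i$ is adjacent to $a_i$ only. A sun or spiked sun is *odd* if $k$ is odd.

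Our main result is the following.

**Theorem 2.1.** *For a graph $G$, the following are equivalent.*

(i) *For every induced subgraph $G'$ of $G$, the system (1)–(3) of $G'$ describes $P_{ID}(G')$.*

(ii) *For every induced subgraph $G'$ of $G$, the system (1)–(3) of $G'$ is TDI.*

(iii) *$G$ is chordal and has no induced odd spiked sun.*

We prove a more general statement. Let $D\subseteq V$. A *solution* of the pair $(G,D)$ is an independent set that meets $N[w]$ for all $w\in D$. Let $P_{ID}(G,D)$ be the convex hull of the incidence vectors of the solutions. The *system of $(G,D)$* consists of (1), (3), and the inequalities (2) for $w\in D$. It defines a polytope $Q(G,D)$, which is integral if and only if it equals $P_{ID}(G,D)$.

A *$D$-sun* is an induced sun of $G$ whose inner nodes lie in $D$. Its tip $a_i$ is *free* if

$$a_i\notin D\qquad\text{or}\qquad N[a_i]\not\subseteq N[w_i]\cup N[w_{i+1}].$$

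An *obstruction* is an odd $D$-sun all of whose tips are free. The pair $(G,D)$ is *admissible* if $G$ is perfect, no hole meets $D$, and there is no obstruction. If $(G,D)$ is admissible, then so is $(G[U],D\cap U)$ for every $U\subseteq V$.

**Theorem 2.2.** *For a graph $G=(V,E)$ and $D\subseteq V$, the following are equivalent.*

(i) *$Q(G[U],D\cap U)$ is integral for every $U\subseteq V$.*

(ii) *The system of $(G[U],D\cap U)$ is TDI for every $U\subseteq V$.*

(iii) *$(G,D)$ is admissible.*

Chordal graphs are perfect. So, by Lemma 2.5 below, Theorem 2.1 is the case $D=V$. The case $D=\emptyset$ is the polyhedral theory of perfect graphs. If $D$ is a clique and $V\setminus D$ is independent, admissibility says that the incidence matrix between these two sets is balanced, and the face $x(D)=0$ is its set covering polytope. Theorem 2.2 thus interpolates between Theorem A and balanced covering. Theorems A and B are used in its proof.

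**Corollary 2.3.** *The system (1)–(3) is TDI and describes $P_{ID}(G)$ if $G$ is chordal and has no induced odd sun, or is chordal and has no induced path on six nodes.*

**Proof.** An odd spiked sun contains an induced odd sun. It also contains a chordless path on at least six nodes, formed by $b_1,a_1$, a shortest inner path from $w_1$ to $w_3$ avoiding $w_2$, and $a_2,b_2$. □

The first case includes the strongly chordal graphs, which have no induced sun [11].

In Theorem 2.2, (ii) implies (i) by Theorem C. Lemma 2.6 shows that (i) implies (iii). Sections 3 and 4 show that (iii) implies (i) and (ii).

### 2.2. Structural properties

**Lemma 2.4.** *Let $uv$ be an edge of a cycle $Z$, and suppose that no hole contains $u$. Then some node of $Z$ is adjacent to both $u$ and $v$.*

**Proof.** Take a shortest path from $u$ to $v$ in $G[Z]$ that avoids the edge $uv$. Together with $uv$ it forms a chordless cycle through $u$, which must be a triangle. □

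**Lemma 2.5.** *Suppose that no hole meets $D$, and consider an obstruction. For each tip $a_i\in D$ choose $b_i\in N[a_i]\setminus(N[w_i]\cup N[w_{i+1}])$. Then the nodes $b_i$ lie outside the sun and are distinct and pairwise nonadjacent. Moreover, $a_i$ is the only neighbor of $b_i$ in the sun.*

**Proof.** The nodes of the sun in $N[a_i]$ are $a_i,w_i,w_{i+1}$, so $b_i$ lies outside the sun. Suppose that $b_i$ has a neighbor $z\ne a_i$ in the sun. Then $z\notin\{w_i,w_{i+1}\}$, and the sun contains a path from $z$ to $w_i$ avoiding $a_i$ and $w_{i+1}$. Adding $a_i$ and $b_i$ gives a cycle on which the only neighbors of $a_i$ are $b_i$ and $w_i$. By Lemma 2.4 these two nodes are adjacent, a contradiction.

It follows that the $b_i$ are distinct. If $b_i$ and $b_j$ were adjacent, the path $a_i,b_i,b_j,a_j$ would close through the sun into a cycle on which $a_i$ and $b_i$ have no common neighbor. This again contradicts Lemma 2.4. □

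**Lemma 2.6.** *Statement (i) of Theorem 2.2 implies statement (iii).*

**Proof.** Suppose that $G$ is not perfect. By Theorem A, some $x$ satisfying (1) and (3) is not a convex combination of independent sets. Increase its coordinates, keeping (1), until every node lies in a clique $K$ with $x(K)=1$. The new point satisfies (2). It is still not a convex combination of independent sets, since their convex hull is down-closed. So $Q(G,D)$ is not integral. We may therefore assume that $G$ is perfect.

Suppose that a hole $Z$ contains a node $w\in D$. Then $|Z|$ is even. Put $x(w)=0$ and $x=\frac12$ on the rest of $Z$. This is a point of $Q(G[Z],D\cap Z)$. A solution occurring in a convex combination for $x$ avoids $w$, contains exactly one end of each edge of the path $Z-w$, and contains exactly one of the two ends of this path. This is impossible, as the path has an odd number of nodes.

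Finally, suppose that no hole meets $D$ and that there is an obstruction. Let $U$ consist of its nodes and the nodes $b_i$ of Lemma 2.5. Put $x=0$ on the inner nodes and $x=\frac12$ on the rest of $U$. Then $x\in Q(G[U],D\cap U)$, and $x(N[w_i])=1$ in $G[U]$ for all $i$. A solution occurring in a convex combination for $x$ contains exactly one of $a_{i-1},a_i$ for every $i$. This is impossible, as $k$ is odd. □

Next we decompose $G$ along clique cutsets. Repeated splitting along such cutsets gives, in polynomial time [22], a tree decomposition of $G$ with two properties:

- no bag induces a graph with a clique cutset;
- two adjacent bags meet in a clique that is a proper subset of each.

(Adjacent bags that are nested are merged.) Fix such a decomposition. Every clique lies in a bag. If $H$ is a bag and $C$ is a component of $G-H$, then $N(C)$ is a clique and a proper subset of $H$. Let $G^*$ be obtained from $G$ by making every bag complete. Then $G^*$ is chordal, and each of its cliques lies in a bag.

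**Lemma 2.7.** *Suppose that no hole meets $D$. If $H$ is a bag and $w\in D\cap H$, then $H\subseteq N[w]$. Consequently, every solution of $(G^*,D)$ is a solution of $(G,D)$, and every obstruction of $(G^*,D)$ is an obstruction of $(G,D)$.*

**Proof.** Suppose that $G[H\setminus N[w]]$ has a component $C$. The neighbors of $C$ in $H$ are adjacent to $w$ and separate $C$ from $w$ in $G[H]$. So two of them are nonadjacent. A shortest path between these two through $C$ forms a hole with $w$, a contradiction.

Thus each node of $D$ has the same neighborhood in $G$ and in $G^*$. Also, independent sets of $G^*$ are independent in $G$. Both consequences follow. □

For a component $C$ of $G-H$, put $G_C=G[C\cup N(C)]$ and $D_C=D\cap C$. Note that the nodes of $N(C)$ need not be dominated in this pair. Let $x_C$ denote the restriction of a vector $x$ to $C\cup N(C)$.

**Lemma 2.8.** *Suppose that $G$ is perfect and that no hole meets $D$. Let $H$ be a bag, and let $x\in Q(G,D)$ satisfy $x(H)\ge1$.*

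(i) *For every component $C$ of $G-H$, the graph $G_C$ has fewer nodes than $G$, the vector $x_C$ lies in $Q(G_C,D_C)$, and every obstruction of $(G_C,D_C)$ is an obstruction of $(G,D)$.*

(ii) *If $x_C\in P_{ID}(G_C,D_C)$ for every $C$, then $x\in P_{ID}(G,D)$.*

**Proof.** (i) There is a node $h\in H\setminus N(C)$, and it is not in $G_C$. The nodes of $C$ keep their neighborhoods in $G_C$, so $x_C\in Q(G_C,D_C)$.

The inner nodes of an obstruction of $(G_C,D_C)$ lie in $C$. A tip in $C$ or outside $D$ is clearly free for $(G,D)$. A tip in $D\cap N(C)$ is adjacent to $h$ by Lemma 2.7. Since $h$ has no neighbor in $C$, this tip is free as well.

(ii) By Theorem A, the restriction of $x$ to $H$ is a convex combination of independent sets. Choose one in which the coefficient of $\emptyset$ is smallest. If this coefficient were positive, then $x(H)\ge1$ would force some set $S$ with $|S|\ge2$ to occur. For $s\in S$, we could then move a small weight from $\emptyset$ and $S$ to $\{s\}$ and $S\setminus\{s\}$. So only nonempty sets occur.

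View this combination as a random nonempty independent set $S_H\subseteq H$. Likewise, view $x_C$ as the mean of a random solution $S_C$ of $(G_C,D_C)$. Since $N(C)$ is a clique, $S_H\cap N(C)$ and $S_C\cap N(C)$ have the same distribution: each equals $\{v\}$ with probability $x(v)$ for $v\in N(C)$, and is empty otherwise.

Draw $S_H$, and then draw each $S_C$ conditioned on $S_C\cap N(C)=S_H\cap N(C)$. The union of these sets is independent, and its incidence vector has mean $x$. It dominates each $D_C$, and it dominates $D\cap H$ by Lemma 2.7. □

## 3. Proof of Theorem 2.2: integrality

The core of the proof is an analysis of extreme points at which no clique inequality is tight. Let $G$ be chordal, and let $x$ be a fractional extreme point of $Q(G,D)$ such that

$$x(K)<1\qquad\text{for all cliques } K. \tag{4}$$

Let $F=\{v:x(v)>0\}$ and $n=|F|$. There is a set $W\subseteq D$ of $n$ nodes such that $x(N[w])=1$ for all $w\in W$ and the incidence matrix $A$ of the sets

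$$R_w=N[w]\cap F,\qquad w\in W,$$

is nonsingular. The columns of $A$ are indexed by $F$, and $x$, restricted to $F$, is the only solution of $Ay=\mathbf 1$.

For $j\in F$, let $K_j$ be a clique containing $j$ with $x(K_j)$ maximum, and put

$$t_j=1-x(K_j)>0,\qquad x^j=x+t_je_j.$$

Then $x^j\in Q(G,D)$ and $x^j(K_j)=1$.

**Proposition 3.1.** *Suppose that $x^j\in P_{ID}(G,D)$ for all $j\in F$. Then $A$ has a cycle submatrix of odd order, and the rows and columns of any such submatrix form an obstruction.*

We assume this hypothesis until the proposition is proved. Let $d_j=|W\cap N[j]|$ be the number of ones in column $j$.

No column of $A$ consists of ones only, for otherwise $x=e_j$. The same holds for rows. Indeed, (4) gives $|R_w|\ge2$, so $n\ge2$. If $R_w=F$, then $x(F)=1$, so all rows equal $F$ and $A$ is singular.

For each $j\in F$, write

$$x^j=\sum_{i=1}^{m_j}\lambda_i x^{S_i},\qquad \lambda_i>0,\quad \sum_i\lambda_i=1, \tag{5}$$

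where the $S_i$ are solutions with affinely independent incidence vectors. The sets $S_i$ and the numbers $\lambda_i$ depend on $j$. The union of the $S_i$ is $F$. Each $x^{S_i}$ satisfies with equality every inequality that is tight at $x^j$. So it lies in

$$L_j=\{y\in\mathbb R^F:\ y(K_j\cap F)=1,\ \ y(R_w)=1 \text{ for all } w\in W\setminus N[j]\}.$$

**Lemma 3.2.**

(i) *If $j\in F$ and $w\in W\setminus N[j]$, then $|R_w|=m_j=d_j$.*

(ii) *For distinct $p,j\in F$, some node of $W$ lies in $N[p]\setminus N[j]$.*

**Proof.** (i) The $n-d_j+1$ equations defining $L_j$ are linearly independent, because $A$ is nonsingular and only the first equation involves $y(j)$. So $\dim L_j=d_j-1$ and $m_j\le d_j$. The sets $S_i$ cover $R_w$, and each meets it exactly once. Hence

$$|R_w|\le m_j\le d_j. \tag{6}$$

Now sum over all zero entries $(w,j)$ of $A$. As every row and every column has a zero,

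$$n=\sum_{(w,j)}\frac1{n-|R_w|}\le\sum_{(w,j)}\frac1{n-d_j}=n.$$

So equality holds throughout (6).

(ii) Suppose that $W\cap N[p]\subseteq W\cap N[j]$, and take $w\in W\setminus N[j]$. Then $w\notin N[p]$, so $d_p=|R_w|=d_j$ by (i). Thus columns $p$ and $j$ are equal, a contradiction. □

**Lemma 3.3.** *Fix $j\in F$ and consider (5).*

(i) *The sets $S_i\setminus\{j\}$ are pairwise disjoint.*

(ii) *If $y\in\mathbb R^F$ satisfies $y(R_w)=1$ for all $w\in W\setminus N[j]$, then $y$ is constant on each set $S_i\setminus\{j\}$.*

(iii) *At least two of the sets $S_i$ contain $j$.*

**Proof.** (i) Let $p\in F\setminus\{j\}$. By Lemma 3.2(ii), $p\in R_w$ for some $w\in W\setminus N[j]$. The $m_j$ sets $S_i$ cover the $m_j$ nodes of $R_w$, and each contains exactly one of them. So $p$ lies in exactly one $S_i$.

(ii) After changing $y(j)$ we may assume that $y\in L_j$. Since $m_j=\dim L_j+1$, the vector $y$ is an affine combination of the $x^{S_i}$. Now apply (i).

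(iii) Suppose that only $S_1$ contains $j$. Then $\lambda_1=x(j)+t_j>t_j$. For $w\in W\cap N[j]$ we have

$$1+t_j=x^j(R_w)\ge 1+\lambda_1\bigl(|S_1\cap R_w|-1\bigr),$$

so $|S_1\cap R_w|=1$. The same equality holds for $w\in W\setminus N[j]$. Hence $Ax^{S_1}=\mathbf 1$ and $x=x^{S_1}$, a contradiction. □

**Lemma 3.4.** *For every $j\in F$, the set $W\setminus N[j]$ lies in a single component of $G-N[j]$.*

**Proof.** By Lemma 3.3, we may assume that $S_1\cap S_2=\{j\}$. Being independent, $S_1$ and $S_2$ contain no neighbor of $j$. So, for $w\in W\setminus N[j]$ and $i=1,2$, the unique node of $S_i\cap N[w]$ lies in the same component of $G-N[j]$ as $w$.

Let $C$ be a component containing a node of $W$, and put

$$T=(S_1\cap C)\cup\bigl(S_2\setminus(C\cup\{j\})\bigr).$$

By the preceding observation, $|T\cap R_w|=1$ for all $w\in W\setminus N[j]$, and $S_1\cap C\neq\emptyset$. By Lemma 3.3(ii), $x^T$ is constant on $S_1\setminus\{j\}$. Hence $S_1\setminus\{j\}\subseteq T$, and so $S_1\setminus\{j\}\subseteq C$. Applying the observation once more, every node of $W\setminus N[j]$ lies in $C$. □

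**Lemma 3.5.** *$F$ is independent and $F\cap D=\emptyset$.*

**Proof.** Suppose that $a,b\in F$ are adjacent.

We first show that some $w_0\in W$ lies outside $N[a]\cup N[b]$. Assume not. Consider (5) for $j=a$, and let $S_i$ contain $b$. Then $a\notin S_i$. Suppose that $S_i$ contains a node $p\ne b$. By Lemma 3.2(ii), $p\in R_w$ for some $w\in W\setminus N[a]$. By assumption $b\in R_w$ too, which contradicts $|S_i\cap R_w|=1$. So $S_i=\{b\}$. Since $S_i$ is a solution, column $b$ consists of ones only, a contradiction.

By Lemma 3.2(ii), there are nodes $w_a\in N[a]\setminus N[b]$ and $w_b\in N[b]\setminus N[a]$ in $W$. By Lemma 3.4, $w_a$ is connected to $w_0$ in $G-N[b]$, and $w_0$ is connected to $w_b$ in $G-N[a]$. So some path from $w_a$ to $w_b$ avoids $N[a]\cap N[b]$. Together with $b$ and $a$, it forms a cycle on which $a$ and $b$ have no common neighbor. As $G$ is chordal, this contradicts Lemma 2.4.

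Hence $F$ is independent. For $a\in F$ we then have $x(N[a])=x(a)<1$, so $a\notin D$. □

**Proof of Proposition 3.1.** The only solution of $Ay=\mathbf 1$ is positive and fractional. By Theorem B, $A$ has a cycle submatrix of odd order $k$. Let $w_1,\dots,w_k$ be the rows and $a_1,\dots,a_k$ the columns of such a submatrix, where column $a_i$ has its ones in rows $w_i$ and $w_{i+1}$.

By Lemma 3.5, these are $2k$ distinct nodes, and the $a_i$ are pairwise nonadjacent and lie outside $D$. On the cycle $w_1,a_1,\dots,w_k,a_k$, the only neighbors of $a_i$ are $w_i$ and $w_{i+1}$. These two are adjacent by Lemma 2.4. So we have an odd $D$-sun with no tip in $D$, which is an obstruction. □

We can now prove that (iii) implies (i) in Theorem 2.2. Since admissibility is hereditary, it suffices to show the following.

**Theorem 3.6.** *If $(G,D)$ is admissible, then $Q(G,D)=P_{ID}(G,D)$.*

**Proof.** Consider a counterexample with the fewest nodes. The pairs $(G_C,D_C)$ of Lemma 2.8 are admissible and smaller. So that lemma yields, for any such counterexample,

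$$x\in Q(G,D)\ \text{ and }\ x(H)\ge1\text{ for some bag }H\quad\Longrightarrow\quad x\in P_{ID}(G,D). \tag{7}$$

Take $x\in Q(G,D)\setminus P_{ID}(G,D)$. By (7), $x(H)<1$ for every bag $H$, so $x\in Q(G^*,D)$. By Lemma 2.7, $(G^*,D)$ is admissible and $x\notin P_{ID}(G^*,D)$. Thus $(G^*,D)$ is a counterexample with the same number of nodes, and we may assume that $G$ is chordal.

Every clique lies in a bag. So, by (7), every point of $Q(G,D)$ with a tight clique inequality belongs to $P_{ID}(G,D)$. Hence a fractional extreme point $x$ satisfies (4), and all the points $x^j$ belong to $P_{ID}(G,D)$. Proposition 3.1 gives an obstruction, a contradiction. □

## 4. Proof of Theorem 2.2: total dual integrality

The following theorem completes the proof of Theorem 2.2.

**Theorem 4.1.** *If $(G,D)$ is admissible, then its system is TDI.*

Write each inequality of the system in the form $\alpha x\ge\beta$, so that $(\alpha,\beta)$ is one of $(-x^K,-1)$, $(x^{N[w]},1)$ and $(e_v,0)$. For $c\in\mathbb Z^V$, let $\tau(c)$ be the minimum weight of a solution. A *certificate* for $c$ is a family of nonnegative multipliers $\mu$, one for each inequality, such that

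$$\sum\mu\alpha=c,\qquad \sum\mu\beta=\tau(c).$$

By Theorem 3.6, the certificates are the optimal dual solutions. We have to find an integral one. We use induction on $|V|$, the case $V=\emptyset$ being trivial.

**Lemma 4.2.** *If $D$ contains a simplicial node, then every $c\in\mathbb Z^V$ has an integral certificate.*

**Proof.** Let $w\in D$ be simplicial, and let $K=N[w]$. The pair $(G-w,D\setminus K)$ is admissible. Indeed, an obstruction for it has no inner node in $K$. A tip in $K$ therefore has the neighbor $w$, which is adjacent to no inner node. So it would also be an obstruction of $(G,D)$.

Put $c'=c-c(w)x^K$, so that $c'(w)=0$. Every solution $S$ of $(G,D)$ meets $K$ exactly once. The map $S\mapsto S\setminus\{w\}$ is a bijection onto the solutions of $(G-w,D\setminus K)$, and $c(S)=c'(S\setminus\{w\})+c(w)$.

By induction, $c'$ has an integral certificate for the smaller pair. The inequalities it uses are inequalities of $(G,D)$. Add the multiplier $c(w)$ on $x(N[w])\ge1$ if $c(w)\ge0$, and the multiplier $-c(w)$ on $-x(K)\ge-1$ otherwise. This gives an integral certificate for $c$. □

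From now on we assume that no node of $D$ is simplicial.

**Lemma 4.3.** *No inequality of the system is tight for all solutions.*

**Proof.** Every maximal independent set of $G$ is a solution. For $x(v)\ge0$, take one containing $v$. For $x(N[w])\ge1$, take one containing two nonadjacent neighbors of $w$.

Let $K$ be a clique. Every node of $K\cap D$ has a neighbor outside $K$. Choose a minimal set $T\subseteq V\setminus K$ containing a neighbor of every node of $K\cap D$. Suppose that $t,t'\in T$ are adjacent. By minimality there are $u,u'\in K\cap D$ whose only neighbors in $T$ are $t$ and $t'$, respectively. Then $u,t,t',u'$ is a hole meeting $D$, a contradiction. So $T$ is independent. A maximal independent set of $G-K$ containing $T$ is a solution disjoint from $K$. □

Call an inequality $\alpha x\ge\beta$ of the system *removable* for $c$ if $\tau(c-\alpha)=\tau(c)-\beta$.

**Lemma 4.4.** *Every nonzero $c\in\mathbb Z^V$ has a removable inequality.*

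**Proof.** Put $\tau=\tau(c)$. A solution that is not optimal has weight at least $\tau+1$. Hence $x(v)\ge0$ is removable if $v$ lies in no optimal solution. Likewise, $-x(K)\ge-1$ is removable if $K$ meets every optimal solution.

We may therefore assume that every node lies in some optimal solution, and that every clique is disjoint from some optimal solution. By complementary slackness, certificates then use neighborhood inequalities only. Choose a certificate whose support $W\subseteq D$ is minimal, and call its multipliers $y_w$. Thus

$$c=\sum_{w\in W}y_w\,x^{N[w]},\qquad \tau=\sum_{w\in W}y_w,\qquad y_w>0. \tag{8}$$

As $c\neq0$, the set $W$ is nonempty. Every optimal solution meets $N[w]$ exactly once for each $w\in W$.

**Claim.** *There is no odd $W$-sun.*

*Proof.* An odd $W$-sun is a $D$-sun, so it has a tip $a_i$ that is not free for $(G,D)$. That is, $a_i\in D$ and $N[a_i]\subseteq N[w_i]\cup N[w_{i+1}]$. By Lemma 2.4, applied to the inner cycle, some inner node $r$ is adjacent to both $w_i$ and $w_{i+1}$. Note that $r\notin N[a_i]$.

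Let $S$ be an optimal solution containing $r$. Since $a_i\in D$, the set $S$ contains a node $u\in N[a_i]$, and $u\ne r$. Then $u$ and $r$ both lie in $N[w_i]$, or both lie in $N[w_{i+1}]$. This is a contradiction. ♦

Fix $w\in W$. By the claim, $(G,W\setminus\{w\})$ is admissible. By Theorem 3.6, the minimum $\tau'$ of $cx$ over $Q(G,W\setminus\{w\})$ is an integer. This polytope contains $Q(G,D)$, so $\tau'\le\tau$.

If $\tau'=\tau$, then an optimal dual solution of the relaxed program is a certificate for $c$. Its support is contained in $W\setminus\{w\}$, contrary to the choice of $W$. Thus $\tau'\le\tau-1$. On the other hand, (8) gives $\tau'\ge\tau-y_w$. Therefore $y_w\ge1$.

Lowering $y_w$ by one in (8) shows that $\tau(c-x^{N[w]})\ge\tau-1$. Any solution that is optimal for $c$ attains this bound. So $x(N[w])\ge1$ is removable. □

**Proof of Theorem 4.1.** By Lemma 4.2, we may assume that no node of $D$ is simplicial. We use a second induction, on the nonnegative integer

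$$\varphi(c)=\sum_S\bigl(c(S)-\tau(c)\bigr),$$

where $S$ ranges over all solutions. (A potential of this kind is used in [23] for systems whose slacks are 0 or 1.)

For $c=0$, take all multipliers equal to zero. Otherwise let $\alpha x\ge\beta$ be removable for $c$. By Lemma 4.3,

$$\varphi(c-\alpha)=\varphi(c)-\sum_S(\alpha x^S-\beta)<\varphi(c).$$

So $c-\alpha$ has an integral certificate. Raising the multiplier of $\alpha x\ge\beta$ by one gives an integral certificate for $c$. □

Written out for $D=V$, Theorem 4.1 is the following min–max relation.

**Corollary 4.5.** *Let $G$ be chordal with no induced odd spiked sun, and let $c\in\mathbb Z^V$. The minimum weight of an independent dominating set equals the maximum of $p-q$ over all lists of nodes $w_1,\dots,w_p$ and cliques $K_1,\dots,K_q$, repetitions allowed, such that*

$$|\{i:v\in N[w_i]\}|-|\{l:v\in K_l\}|\le c(v)\qquad\text{for all } v\in V.$$

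## 5. Recognition and algorithmic consequences

A chordal graph has at most $|V|$ maximal cliques, and only these are needed in (1). So, for the graphs of Theorem 2.1, the MWIDSP is a linear program with at most $3|V|$ constraints. We now show that membership in the class need not be known in advance.

**Theorem 5.1.** *There is a polynomial time algorithm which, given any graph $G$ and $c\in\mathbb Z^V$, returns a minimum weight independent dominating set, a hole, or an induced odd spiked sun.*

**Proof.** If $G$ is not chordal, return a hole. Otherwise compute an extreme point $x$ of $Q(G,V)$ minimizing $cx$. If $x$ is integral, it gives an optimal set.

It remains to find an obstruction from a fractional extreme point $x$ of $Q(G,D)$, for a chordal graph $G$ and any $D$. For $D=V$, Lemma 2.5 then gives an odd spiked sun. We use the fact that a rational point of an explicitly given polytope can be written as a convex combination of extreme points in polynomial time [15].

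**Case 1.** *Some clique inequality is tight at $x$.*

Let $H$ be a bag containing that clique. Write each $x_C$ as a convex combination of extreme points of $Q(G_C,D_C)$. As $x\notin P_{ID}(G,D)$, Lemma 2.8(ii) shows that a fractional extreme point occurs for some $C$. Continue with this point and the smaller pair $(G_C,D_C)$. By Lemma 2.8(i), an obstruction found there is an obstruction of $(G,D)$.

**Case 2.** *No clique inequality is tight at $x$.*

Write each point $x^j$ of Section 3 as a convex combination of extreme points of $Q(G,D)$. If a fractional one occurs, it satisfies the inequality of $K_j$ with equality, and we apply Case 1 to it.

Otherwise Proposition 3.1 applies. Balancedness can be tested in polynomial time [7]. So we can delete rows and columns of $A$ for as long as the matrix stays unbalanced. What remains is a cycle submatrix of odd order, which gives an obstruction.

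Case 1 occurs at most $|V|$ times, so the algorithm is polynomial. □

The algorithm does not decide membership, since it may also return an optimal set for a graph outside the class. Deciding membership is in fact hard. The reduction below follows the one for paths avoiding forbidden pairs [14].

**Theorem 5.2.** *It is co-NP-complete to decide whether a graph satisfies the conditions of Theorem 2.1, even if the graph is chordal.*

**Proof.** A hole or an induced odd spiked sun certifies a negative answer, so the problem is in co-NP.

Consider a 3-SAT instance with $m$ clauses. By repeating clauses, we may assume that $m$ is odd and at least three. Let $L_i$ be the set of literal occurrences in clause $i$, and let $L=L_1\cup\dots\cup L_m$. Define a graph $\Gamma$ on $L$ by joining $u\in L_i$ and $v\in L_{i+1}$ (indices modulo $m$) unless they are complementary. For an edge $e=uv$ of $\Gamma$, let $X_e$ be the set of occurrences complementary to $u$ or to $v$.

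Construct $G$ as follows. The set $L$ is a clique. For each edge $e=uv$ of $\Gamma$, add two adjacent nodes $a_e$ and $b_e$. Join $a_e$ to $\{u,v\}\cup X_e$, and join $b_e$ to $X_e$. Every $b_e$ is simplicial, and after these nodes are deleted every $a_e$ is simplicial. So $G$ is chordal. We claim that $G$ has an induced odd spiked sun if and only if the instance is satisfiable.

Given a satisfying assignment, choose a true occurrence $w_i\in L_i$ for each $i$. These form a cycle of $\Gamma$. For each edge $e$ of this cycle, $X_e$ consists of false literals. Hence the nodes $w_i$, together with $a_e$ and $b_e$ for these edges, induce an odd spiked sun.

Conversely, consider an induced odd spiked sun of $G$. Its inner nodes and tips are not simplicial, so none of them is a node $b_e$. Each inner node has two nonadjacent tips as neighbors, whereas the neighbors of $a_e$ other than $b_e$ form a clique. So the inner nodes lie in $L$. Every tip and every spike is nonadjacent to some inner node, and thus lies outside $L$. Therefore each tip is a node $a_e$, and its spike is $b_e$.

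It follows that $X_e$ contains no inner node, and that the two inner neighbors of $a_e$ are the ends of $e$. So the inner cycle is an odd cycle of $\Gamma$ with no two complementary nodes. It meets every $L_i$, because $\Gamma-L_i$ is bipartite. Making its literals true satisfies every clause. □
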